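# TRUTHFUL MARGINAL PRICING BY RANDOMIZED DUAL REGULARIZATION IN ENERGY MARKETS WITH SINGLE-BLOCK BIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-leader single-follower markets in which each risk-neutral leader bids one price and one quantity, and is paid through the bounded multipliers of a convex dispatch problem. Unit costs and capacities are private, and capacities are at most $\gamma$. We add a random linear term to the dual of the dispatch problem and replace partly dispatched bids by a reserve. Bidding true cost and full capacity then becomes a dominant strategy, so the regularized game has a pure equilibrium. With $m$ independent linking constraints, an expected reserve of $2m\gamma$ suffices, and this order is optimal. In a single-node market that can absorb a surplus and holds a reserve $R\ge\gamma$ below demand, the price under truthful bids exceeds the lowest competitive price with probability at most $e^{1-R/\gamma}$. No truthful uniform-price rule has a smaller worst-case bound. Deterministic truthful rules must charge the price cap, and so must randomized ones if costs are quadratic. On every DC network, each constraint needs a perturbation of only $\gamma$ times a polylogarithmic factor, with high probability.

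**Key words.** equilibrium problems with equilibrium constraints, dual regularization, dominant strategies, uniform pricing, energy markets.

**AMS subject classifications.** 90C33, 91A65, 91B03, 91B26

## 1. Introduction.

In a wholesale energy market, generators submit offers and an independent system operator (ISO) solves a dispatch problem whose multipliers become the prices. Generators who anticipate this computation play a multi-leader single-follower game, or equilibrium problem with equilibrium constraints (EPEC). Such games may have no pure equilibrium [11, 24], and their equilibrium prices may be far from competitive [2, 5].

Luna, Sagastizábal, Filiberti, Gabriel and Solodov [16] address one cause of overpricing, the nonuniqueness of multipliers. They penalize the dual of the ISO's linear program and interpret the penalty as a generation reserve. For fixed bids, they prove that the regularized price tends to the smallest multiplier. They leave open whether regularization helps equilibria to exist.

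Since bids react to the pricing rule, there is a larger question behind theirs. Suppose the ISO knows neither costs nor available capacities, and pays one marginal price per location. *Can a modest reserve make competitive bidding an equilibrium, and how large must it be?*

We answer both parts for the bid format of [16], one price and one quantity per leader. We assume risk neutrality, bounded prices, and a known bound $\gamma$ on individual capacities.

- A dual regularization that is *random and linear*, with partly dispatched bids replaced by the reserve, makes truthful bidding dominant for every convex follower in our model (Theorem 3.3). With noise of full support, any Tikhonov term, and bid prices within the range set by the penalties, the equilibrium is unique.
- At a single node with reserve $R\ge\gamma$ and free disposal of surplus, the best worst-case probability of overpricing among truthful uniform-price rules is exactly $e^{1-R/\gamma}$ (Theorems 4.2 and 4.3).
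- If the reserve is below demand, deterministic truthful rules must charge the price cap. With quadratic costs, randomized ones must too (Theorems 4.5 and 4.6). The linear lower level, kept in [16] for realism, thus permits something that the usual strictly convex model rules out.
- On a DC network, the perturbation of each constraint is polylogarithmic in the size of the network, in units of $\gamma$ and with high probability (Theorem 5.1).

For leaders with several plants we prove only approximate dominance. Our existence result concerns the randomized scheme and market profits. It does not cover the penalties of [16] used alone, or arbitrary upper-level objectives.

Section 2 gives the model and discusses earlier work. Section 3 presents the scheme and its equilibrium. Section 4 proves the matching bounds and the impossibility results. Section 5 treats networks and portfolios.

## 2. On energy markets with private capacities.

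**2.1. The setting.** There are $N$ risk-neutral leaders. Leader $i$ has unit cost $\varphi_i$ and capacity $G_i\in(0,\gamma]$. Of these numbers, the ISO knows only $\gamma$. As in [16], the leader bids

$$(p_i,g_i)\in S_i:=[\varphi_i,p_i^{\max}]\times[0,G_i]. \tag{2.1}$$

The bid $(\varphi_i,G_i)$ is called *truthful*.

One unit produced by leader $i$ contributes a known vector $a_i\in\mathbb R^m$ to $m$ linking constraints, such as balance equations and line limits. Let $A$ have columns $a_i$. For a right-hand side $y$, the ISO problem is

$$V(y):=\min\{\,p^\top l+W(y-Al)\ :\ 0\le l\le g\,\}. \tag{2.2}$$

The true right-hand side is $b$. The function $W$ is the cost of covering a residual by nonstrategic means, including load shedding and penalized constraint violations. **Throughout, $W:\mathbb R^m\to\mathbb R$ is convex and Lipschitz.** If $W$ is polyhedral, (2.2) is a linear program.

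The function $V$ is convex and Lipschitz, hence differentiable almost everywhere. By the subdifferential rule for marginal functions [9, §VI.4.5], $\bar l$ solves (2.2) and $\mu\in\partial V(y)$ if and only if

$$\mu\in\partial W(y-A\bar l),\qquad \bar l_j\in\arg\max_{0\le t\le g_j}(a_j^\top\mu-p_j)\,t\quad\text{for all }j. \tag{2.3}$$

Leader $i$ is paid the unit price $\pi_i=a_i^\top\mu$, and earns $(\pi_i-\varphi_i)l_i$ from a dispatch $l_i$. A strategic buyer is included by reversing the signs of its column and of its unit value.

For a set $F$ of leaders, let $V_{-F}$ be the value function with their bids deleted. Omitting the conditions for $j\in F$ from (2.3) shows that

$$\mu\in\partial V_{-F}\Big(y-\sum_{j\in F}\bar l_ja_j\Big). \tag{2.4}$$

**2.2. A single-node ISO problem.** Take $m=1$, $a_i=1$, $b=d>0$ and $W(z)=P|z|$, with $0\le\varphi_i<P$ and $p_i^{\max}\le P$. This is problem (2.5) of [16] with a price cap $P$, which keeps it feasible when offers fall short of the demand $d$. The *lowest competitive price* is

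$$\pi^c:=\min\Big\{t\ge0:\sum_{j:\,\varphi_j\le t}G_j\ge d\Big\},$$

with $\pi^c:=P$ if total capacity is below $d$. When capacity suffices, this is the price that the scheme of [16] delivers in the limit, provided that bids are truthful.

*Remark 2.1 (Withholding).* The proviso matters. Let all costs be zero, $G_i=\gamma$ and $d=N\gamma$. Then $\pi^c=0$. If one leader withholds any positive amount, however small, the only multiplier is $P$. □

**2.3. On related mechanisms.** That exact market clearing can be manipulated goes back to Hurwicz [12]. For uniform-price auctions, the standard manipulation is to reduce quantity [2]. Vickrey's payments [25] restore truthfulness but give different unit prices to bidders at the same location. A recent uniform pricing scheme for electricity gives locally truthful incentives to price-taking generators [22].

Discarding the marginal bid is McAfee's idea [18]. Related devices give truthful uniform prices when the bidders' sizes [1] or budgets [4] are public. Ex post adjustment of the traded volume is studied in [17], and together with a limit on the number of bids in [13]. In our model quantities are private and strategic, and Theorem 4.5 shows that no deterministic device suffices.

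The double auctions of [15, 23] are truthful for private multi-unit valuations, which are more general than ours. They concern one good, and do not let every trader buy or sell its preferred quantity at one common price. The guarantee in [23] allows a loss of order $\sqrt{k\log k}$ out of $k$ traded units, for traders of bounded size. Our reserve does not grow with the market.

Random demand is known to affect supply function equilibria [14]. Randomized common prices give truthfulness with high probability in [7]. Differential privacy gives approximate truthfulness [19], including with dual prices of convex programs [10]. Our condition on the noise is a one-sided form of the condition used in differential privacy. To our knowledge, it is new that this condition yields *exact* dominance in both price and quantity, and so is the optimal trade-off of Section 4.

## 3. Regularizing the lower level at random.

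**3.1. Randomized dual ISO problem.** The scheme of [16] subtracts a convex penalty from the dual objective. We add a random linear term $\xi^\top\mu$:

$$\max_\mu\ \ b^\top\mu-W^*(\mu)-\sum_{j}g_j[a_j^\top\mu-p_j]^++\xi^\top\mu. \tag{3.1}$$

Here $W^*$ is the Fenchel conjugate and $[t]^+=\max\{t,0\}$. Problem (3.1) is the dual of (2.2) with $y=b+\xi$. The *randomized scheme* has three steps.

1. After receiving the bids, draw $\xi$ from a fixed density $f$.
2. For $y=b+\xi$, choose an extreme point $\bar l$ of the solution set of (2.2), and a multiplier $\mu$.
3. Dispatch $l_j=g_j$ if $\bar l_j=g_j$, and $l_j=0$ otherwise. Pay $\pi_j=a_j^\top\mu$ per unit.

Any measurable choice is allowed in step 2, for example the lexicographically smallest solution and the multiplier of least norm. A bid with $0<\bar l_j<g_j$ is said to be *dropped*. The *regularized EPEC* is the game with strategy sets (2.1) and payoffs $U_i=\mathbb E[(\pi_i-\varphi_i)l_i]$.

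**Assumption 3.1 (Condition on the noise).** For all $x\in\mathbb R^m$, $t\ge0$ and $i=1,\dots,N$,

$$f(x+ta_i)\ge e^{-t/\gamma}f(x).$$

**3.2. Equilibrium of the regularized EPEC.** Fix a leader $i$ and the bids of its rivals. At points where $V_{-i}$ is differentiable, set

$$\rho_i(z):=a_i^\top\nabla V_{-i}(z).$$

This is the price at the location of $i$ when the rest of the market must cover $z$. The function $\rho_i$ is bounded and does not depend on the bid of $i$.

**Lemma 3.2 (Price of an accepted bid).** *Let leader $i$ bid $(p,g)$ with $g>0$, and suppose $V_{-i}$ is differentiable at $z=b+\xi-ga_i$.*

*(i) If $l_i=g$, then $\pi_i=\rho_i(z)\ge p$.*

*(ii) If $l_i=0$, then $\rho_i(z)\le p$.*

*Proof.* By (2.4), $\mu\in\partial V_{-i}(z+(g-\bar l_i)a_i)$. If $\bar l_i=g$, then $\mu=\nabla V_{-i}(z)$, and (2.3) gives $a_i^\top\mu\ge p$. If $\bar l_i<g$, monotonicity of $\partial V_{-i}$ gives $\rho_i(z)\le a_i^\top\mu$, and (2.3) gives $a_i^\top\mu\le p$. ∎

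By the lemma, withholding acts on the price only by translating the noise. Under Assumption 3.1, the gain from that translation never pays for the sales lost. For the precise statement, let $P_i^\pm:=\lim_{t\to\pm\infty}W(ta_i)/t$. At a single node, $P_i^\pm=\pm P$.

**Theorem 3.3 (Truthful bidding is dominant).** *Under Assumption 3.1, the following hold.*

*(i) For any bids of the rivals, $U_i$ is nondecreasing along the segment from any bid in $S_i$ to $(\varphi_i,G_i)$. Hence truthful bidding is a weakly dominant strategy, and the truthful profile is a pure equilibrium of the regularized EPEC.*

*(ii) At that equilibrium, for every $\xi$, each dispatch $l_i$ maximizes the leader's true profit over $[0,G_i]$ at the price $\pi_i$.*

*(iii) Suppose also that $f>0$, that $W$ is differentiable, and that $P_i^-\le\varphi_i<P_i^+$ and $p_i^{\max}\le P_i^+$ for all $i$. Then the increase in (i) is strict. The truthful profile is the only Nash equilibrium, pure or mixed, and no leader's problem has another local maximizer.*

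*Proof.* Write $\rho=\rho_i$ and $\varphi=\varphi_i$, and define

$$w_g(z):=g\,f(z+ga_i-b).$$

The vector $z=b+\xi-ga_i$ has density $f(z+ga_i-b)$, so Lemma 3.2 applies with probability one. As $p\ge\varphi$, the lemma yields

$$\int_{\{\rho>p\}}(\rho-\varphi)\,w_g\,dz\ \le\ U_i(p,g)\ \le\ \int_{\{\rho\ge p\}}(\rho-\varphi)\,w_g\,dz. \tag{3.2}$$

This also holds for $g=0$, when all three terms vanish. For $0<g<g'\le\gamma$, Assumption 3.1 gives

$$w_{g'}\ \ge\ \frac{g'}{g}\,e^{-(g'-g)/\gamma}\,w_g. \tag{3.3}$$

The factor exceeds $1$, because $\ln(g'/g)>(g'-g)/g'\ge(g'-g)/\gamma$. Thus, for $0\le g<g'\le\gamma$, we have $w_g\le w_{g'}$, strictly wherever $w_{g'}>0$.

Let $(p',g')$ lie strictly after $(p,g)$ on the segment. Then $g'\ge g$ and $g'>0$. Moreover, either $\varphi\le p'<p$, or $p'=p=\varphi$ and $g'>g$. In both cases

$$(\rho-\varphi)\,\mathbf 1_{\{\rho\ge p\}}\,w_g\ \le\ (\rho-\varphi)\,\mathbf 1_{\{\rho>p'\}}\,w_{g'}. \tag{3.4}$$

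Integrating and using (3.2) proves (i).

A dropped bid has $\pi_j=p_j$ by (2.3), so replacing $\bar l_j$ by $0$ preserves the maximization condition in (2.3). With truthful bids, this is (ii).

For (iii), condition (2.3) shows that $\partial V_{-i}(z)$ is a singleton for every $z$. Hence $\rho$ is continuous. Since $W$ is Lipschitz and the offered quantities are bounded, $V_{-i}-W$ is bounded. The convex functions $t\mapsto V_{-i}(ta_i)$ and $t\mapsto W(ta_i)$ therefore have the same asymptotic slopes, and $\rho$ takes every value in $(P_i^-,P_i^+)$.

If $p'<p$, then (3.4) is strict on the nonempty open set $\{p'<\rho<p\}$. If $p'=p=\varphi$, it is strict on the nonempty open set $\{\rho>\varphi\}$. So $U_i(p,g)<U_i(p',g')$, and the remaining claims follow. ∎

Subtracting the Tikhonov term $\frac\beta2\|\mu\|^2$ in (3.1) replaces $W$ by its Moreau envelope, which is differentiable and Lipschitz and has the same $P_i^\pm$. Any $\beta>0$ thus supplies the differentiability needed in (iii).

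*Remark 3.4 (Start-up costs).* Let leader $i$ have a possibly nonconvex cost $C_i(t)\ge\varphi_it$, with equality at $t=0$ and $t=G_i$. An example is a start-up cost plus a linear cost, with $\varphi_i$ the average cost at capacity. Every bid earns at most what it earns with the linear cost, and the truthful bid earns the same. Dominance and item (ii) therefore persist, without uplift payments. □

**3.3. Primal form and reserve.** As in [16], the regularization can be read as a reserve placed at the leaders' locations. We say that a reserve $r\in\mathbb R^N$ *clears the true market* at $(l,\mu)$ if

$$\mu\in\partial W\big(b-A(l+r)\big). \tag{3.5}$$

Negative entries of $r$ represent absorption.

**Proposition 3.5 (Size of the reserve).** *At most $m$ bids are dropped. If $A$ has rank $m$, there is a positive density satisfying Assumption 3.1 such that, for any bids, the true market is cleared by a reserve with $\mathbb E\|r\|_1\le2m\gamma$.*

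*Proof.* If more than $m$ bids were dropped, some $\delta\ne0$ supported on them would satisfy $A\delta=0$. For small $\varepsilon$, the points $\bar l\pm\varepsilon\delta$ are feasible and the objective is affine between them. Both would be optimal, contradicting the extremality of $\bar l$.

Define the norm $\|x\|_A:=\min\{\|s\|_1:As=x\}$, and let $f(x)$ be proportional to $e^{-\|x\|_A/\gamma}$. This is the $K$-norm density of Hardt and Talwar [8]. Assumption 3.1 holds because $\|a_i\|_A\le1$. The variable $\|\xi\|_A$ has density proportional to $t^{m-1}e^{-t/\gamma}$, and so has mean $m\gamma$.

Write $\xi=As$ with $\|s\|_1=\|\xi\|_A$, and set $r=\bar l-l-s$. Then $b-A(l+r)=b+\xi-A\bar l$, so (3.5) follows from (2.3). Finally, $\|\bar l-l\|_1\le m\gamma$. ∎

## 4. Optimality for the single-node market.

We now compare the scheme with all uniform-price rules for the market of §2.2.

**Definition 4.1 (Uniform-price rules).** Let $0\le R<d$. A *rule with reserve $R$* assigns to each profile in $([0,P]\times[0,\gamma])^N$ a random price $\pi\in[0,P]$ and dispatch $l$ such that, almost surely:

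(a) each $l_j$ maximizes $(\pi-p_j)t$ over $0\le t\le g_j$;

(b) $\sum_jl_j\ge d-R$ whenever $\pi<P$.

The rule is *truthful* if, for every $i$, all rival bids and all $(\varphi,G)\in[0,P)\times(0,\gamma]$, the bid $(\varphi,G)$ maximizes $\mathbb E[(\pi-\varphi)l_i]$ over $[\varphi,P]\times[0,G]$.

Condition (b) says that load is shed only at the cap. A surplus is allowed, and the rule may depend on $N$, $d$, $R$, $\gamma$ and $P$. With a price cap, and with the reserve counted apart from the leaders' output, the $\ell_\infty$ scheme of [16] with parameter $\beta<d$ is a deterministic rule with reserve $\beta$.

**4.1. An exponential law for overpricing.** For $R\ge\gamma$, take

$$\xi=\gamma-R+\gamma E,\qquad E\text{ exponential with mean }1. \tag{4.1}$$

The scheme then accepts bids in merit order as long as they fit entirely within $D=d+\xi$. It pays the price of the first bid that does not fit, or $P$ if all fit.

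**Theorem 4.2 (Upper bound).** *Let $\gamma\le R<d$, and use the noise (4.1).*

*(i) The scheme is a truthful rule with reserve $R$. For any bids, $\mathbb E[\sum_jl_j-d]^+\le\gamma e^{1-R/\gamma}$.*

*(ii) With truthful bids, $\Pr(\pi>\pi^c)\le e^{1-R/\gamma}$.*

*(iii) At every Nash equilibrium, pure or mixed, $\Pr(\pi>\pi^c)\le e^{2-R/\gamma}$. This remains true if each $S_i$ is replaced by a closed subset containing the truthful bid.*

*Proof.* The density of (4.1) satisfies Assumption 3.1, so truthfulness follows from Theorem 3.3.

We have $D>0$ and $\pi\in\partial W(D-\sum_j\bar l_j)$. A negative price would give $\bar l=0$ and hence $\pi=P$, which is absurd. Thus $\pi\in[0,P]$ and $\sum_j\bar l_j\le D$, with equality if $\pi<P$. At most one bid is dropped, so $\pi<P$ implies $\sum_jl_j\ge D-\gamma\ge d-R$. Condition (a) was checked in the proof of Theorem 3.3(ii). The surplus is at most $[\xi]^+$, whose mean is $\gamma e^{1-R/\gamma}$. This proves (i).

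For the other items we may assume $\pi^c<P$. Given the bids, let $q$ be the total quantity offered at prices at most $\pi^c$. If $\pi>\pi^c$, all of it is dispatched, so $q\le D$. Therefore

$$\Pr(\pi>\pi^c)\le\Pr(D\ge q). \tag{4.2}$$

Truthful bids have $q\ge d$, which proves (ii).

In (iii) we may assume $R>2\gamma$. Truthful bidding is dominant and is not a profitable deviation. Hence, at almost every profile played in equilibrium, each bid earns as much as the truthful bid would against the same rivals. Fix such a profile.

For large $z$ we have $\rho_i(z)=P>\varphi_i$ and $w_{G_i}(z)>0$. So (3.2) and (3.3) force $g_i=G_i$. By Lemma 3.2, the profit of $i$ is then at most $G_i[\rho_i(D-G_i)-\varphi_i]^+$, which is its truthful profit. The expectations agree, so almost surely

$$l_i=0\ \Longrightarrow\ \rho_i(D-G_i)\le\varphi_i.$$

Take $D\in(d-R+\gamma,d)$ outside the exceptional null sets. The leaders with $\varphi_i\le\pi^c$ have total capacity at least $d>D$, so one of them has $l_i=0$. For this leader, $\rho_i(D-G_i)\le\pi^c<P$. By (2.3) for the market without $i$, the rivals offer at least $D-G_i$ at prices at most $\pi^c$. Letting $D\uparrow d$ gives $q\ge d-\gamma$, and (4.2) proves (iii). ∎

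For example, a reserve of six times the largest capacity keeps the probability in (ii) below $0.7\%$, whatever the demand, the costs and the number of leaders.

**4.2. Lower bounds.** Let $\Pi(g)$ be the expected price of a rule when all price bids are zero and the quantities are $g=(g_1,\dots,g_N)$. By (a), a leader with zero cost then earns $g_i\Pi(g)$. For a truthful rule, $g_i\Pi(g)$ is therefore nondecreasing in $g_i$. Raising the quantities one at a time gives

$$\Pi(\gamma\mathbf 1)\ge(t/\gamma)^N\,\Pi(t\mathbf 1)\qquad\text{for }0<t\le\gamma. \tag{4.3}$$

**Theorem 4.3 (Matching lower bound).** *Let $N\ge2$, $d=N\gamma$ and $\gamma\le R<d$. Let all leaders have zero cost and capacity $\gamma$, so that $\pi^c=0$.*

*(i) With truthful bids, every truthful rule with reserve $R$ satisfies*

$$\Pr(\pi>\pi^c)\ \ge\ \frac{\mathbb E\pi}{P}\ \ge\ \Big(\frac{d-R}{d-\gamma}\Big)^N.$$

*The right-hand side tends to $e^{1-R/\gamma}$ as $N\to\infty$.*

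*(ii) Restrict bids to $\{0\}\times\Gamma$, where the finite set $\Gamma\subset[0,\gamma]$ contains $\gamma$ and some $t$ with $0<Nt<d-R$. Then every rule with reserve $R$, truthful or not, has a pure Nash equilibrium with $\mathbb E\pi/P\ge(t/\gamma)^N$. This tends to $e^{-R/\gamma}$ as $t\uparrow(d-R)/N$ and then $N\to\infty$.*

*Proof.* For (i), fix $0<t<(d-R)/(N-1)$, and note that $t<\gamma$. We show that $\Pi(t\mathbf 1)=P$. The bound then follows from (4.3) on letting $t\uparrow(d-R)/(N-1)$.

Let leaders $2,\dots,N$ bid $(0,t)$, and let leader 1 bid $(p,t)$ with $0\le p<P$. Put

$$c:=\min\Big\{1,\ \frac{d-R-(N-1)t}{t}\Big\}>0.$$

If $\pi=P$, then $l_1=t$ by (a). Otherwise (b) applies. In both cases $l_1\ge ct$, and hence $\pi\ge p$. Define

$$x(p):=\mathbb E\,l_1/t,\qquad u(p):=\Pr(\pi>p),\qquad \alpha:=\inf_{0\le p<P}x(p).$$

A leader with cost $p$ and capacity $t$ earns at most $(P-p)\,t\,u(p)$ by bidding truthfully. By bidding $p'\in(p,P)$ it earns at least $(p'-p)\,t\alpha$. Letting $p'\uparrow P$, its truthful profit is at least $(P-p)\,t\alpha$, and so $u(p)\ge\alpha$. Consequently

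$$x(p)\ \ge\ u(p)+c\,(1-u(p))\ \ge\ \alpha+c\,(1-\alpha).$$

Taking the infimum over $p$ gives $\alpha=1$. The truthful profit at $p=0$ is thus at least $Pt$, which means $\Pi(t\mathbf 1)=P$.

For (ii) we use the ordinal potential of Monderer and Shapley [20]. Let $g^*$ maximize $\Phi(g):=\Pi(g)\prod_jg_j$ over $\Gamma^N$. By (b), $\Pi(t\mathbf 1)=P$, so $\Phi(g^*)\ge Pt^N$. It follows that $g^*>0$ and $\Pi(g^*)\ge P(t/\gamma)^N$. Against $g^*_{-i}$, the payoff $g_i\Pi(g_i,g^*_{-i})$ is a positive constant times $\Phi(g_i,g^*_{-i})$. Hence $g^*$ is an equilibrium. ∎

Thus $e^{1-R/\gamma}$ is the best guarantee, uniform over markets, that truthful rules can give. This holds both for $\Pr(\pi>\pi^c)$ and for $\mathbb E[\pi-\pi^c]^+/P$.

The restriction in (ii) describes audited costs and quantities offered in lots. Once such bid sets are admitted, no rule improves the guarantee of Theorem 4.2(iii) by more than a factor $e^2$.

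The same inequality (4.3) shows that the order in Proposition 3.5 is optimal.

**Proposition 4.4 (Several constraints).** *Consider $m$ isolated nodes with $W=P\|\cdot\|_1$, each with $N_0\ge1$ leaders and demand $d=(N_0-\frac14)\gamma$. Suppose a truthful rule satisfies (a) at every node and clears the true market as in (3.5). Then $\mathbb E\|r\|_1\ge m\gamma/16$ at some bid profile.*

*Proof.* Let all price bids be zero. Call a node *high* if each of its leaders offers $\gamma$, and *low* if each offers $t=\gamma(1-\frac1{2N_0})$. Total offers are then $d+\gamma/4$ and $d-\gamma/4$, respectively.

Fix one node and the states of the others. Let $\eta_0=\Pr(\pi<P)$ when the node is low, and $\eta_1=\Pr(\pi>0)$ when it is high. In each of these events, (a) and (3.5) require a reserve of magnitude at least $\gamma/4$ at the node.

The derivation of (4.3) applies to $\mathbb E[\pi]^+$ at this node, and $(t/\gamma)^{N_0}\ge\frac12$. So $\eta_1\ge(1-\eta_0)/2$, and $\eta_0+\eta_1\ge\frac12$. If the states are chosen by independent fair coins, each node uses an expected reserve of at least $\gamma/16$. Some choice of states therefore attains the claimed total. ∎

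**4.3. Deterministic rules and quadratic costs.**

**Theorem 4.5 (Randomization is necessary).** *A deterministic truthful rule with reserve $R<d$ sets $\pi=P$ at every profile with $p_j<P$ and $g_j>0$ for all $j$.*

*Proof.* Call $g\in(0,\gamma]^N$ *capped* if $\pi=P$ for all price bids in $[0,P)^N$. By (b), $g$ is capped when $\sum_jg_j<d-R$. It suffices to show that raising one coordinate of a capped vector, from $g_i$ to $g_i'$, leaves it capped.

Fix the rivals' price bids below $P$, and let $\pi(p)$ be the price when $i$ bids $(p,g_i')$, with $p<P$. A leader with cost $p$ and capacity $g_i'$ can earn $(P-p)g_i>0$ by bidding $(p,g_i)$. Truthfulness therefore gives $\pi(p)>p$, so the bid $(p,g_i')$ is dispatched in full. For $p<p'<P$, truthfulness now gives $\pi(p)\ge\pi(p')>p'$. Letting $p'\uparrow P$ yields $\pi(p)=P$. ∎

In particular, no useful rule can be truthful for each realization of its noise separately.

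Next, replace blocks by quadratic costs $l^2/(2s_i)$, with private slopes $s_i\in(0,\gamma/P]$. A leader may overstate its cost by reporting any $s_i'\in(0,s_i]$. Condition (a) becomes $l_j=s_j'\pi$, so outputs are still at most $\gamma$. Condition (b) is unchanged. A rule is truthful if reporting $s_i$ always maximizes expected profit.

**Theorem 4.6 (Quadratic costs).** *In this model, every truthful rule with reserve $R<d$, randomized or not, sets $\pi=P$ almost surely at every profile.*

*Proof.* Fix the rivals' reports, and let $M(s)=\mathbb E\pi^2$ when leader $i$ reports $s$. With true slope $s$, the report $\theta s$, where $0<\theta\le1$, earns

$$\big(\theta s-\tfrac12\theta^2s\big)M(\theta s)=\tfrac s2\big(1-(1-\theta)^2\big)M(\theta s).$$

Truthfulness gives $M(s)\ge(1-(1-\theta)^2)M(\theta s)$. Applying this $k$ times with ratio $\theta^{1/k}$ yields

$$M(s)\ge\big(1-(1-\theta^{1/k})^2\big)^kM(\theta s).$$

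Since $1-\theta^{1/k}=O(1/k)$, the factor tends to $1$. Hence $\mathbb E\pi^2$ is nondecreasing in every reported slope. When $P\sum_js_j'<d-R$, condition (b) forces $\mathbb E\pi^2=P^2$. So $\mathbb E\pi^2=P^2$ at every profile. ∎

The two models differ in what a small misreport costs. It costs a second-order amount with quadratic costs, whereas withholding part of a profitable block costs a first-order amount.

*Remark 4.7 (Rationing in place of a reserve).* If condition (a) is relaxed, a single node can be balanced exactly. Let $d>\gamma$, and take $\xi=\gamma+\gamma'E$ with $1/\gamma'=1/\gamma-1/d$. Break ties by index, and scale all accepted bids by $\min\{1,d/\sum_jl_j\}$. Supply then never exceeds $d$, and equals $d$ whenever $\pi<P$.

If the bid of $i$ is accepted, the quantity $q(z)$ accepted from the rivals depends only on $z=D-g$. So $w_g(z)$ in (3.2) is multiplied by $\min\{1,d/(g+q(z))\}$, whose logarithm is $(1/d)$-Lipschitz in $g$. Inequality (3.3) still holds, and truthful bidding remains dominant. □

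## 5. Putting the scheme in perspective.

**5.1. Transmission networks.** The bound $2m\gamma$ counts every line, congested or not. The structure of DC flows gives a bound that depends mainly on the congested ones.

Consider a connected network with $n\ge2$ buses, $m-1$ lines of positive susceptance, and a reference bus. Let $H\in\mathbb R^{m\times n}$ have columns $h_v$. Row $0$ consists of ones. For a line $e$, the entry $H_{ev}$ is the flow on $e$ when one unit is sent from $v$ to the reference bus.

A seller at $v$ has $a_i=h_v$, a buyer has $a_i=-h_v$, and $b$ is $H$ times the vector of fixed demands. We take $W(z)=W_0(z_0)+\sum_eW_e(z_e)$, where $W_e$ vanishes on the allowed range $[-\kappa_e,\kappa_e]$. The numbers $h_v^\top\mu$ are the nodal prices. A line is *congested* if $|z_e|\ge\kappa_e$ at $z=b+\xi-A\bar l$.

**Theorem 5.1 (DC networks).** *Let $L=\lceil\log_2n\rceil$ and $\tau=2\ln(4n)$.*

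*(i) There is a positive density, depending only on the network and $\gamma$, that satisfies Assumption 3.1 for all columns $\pm h_v$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\xi\|_\infty\le\Delta:=\gamma\Big(2(L+1)\sqrt{\tau\ln(4m/\delta)}+\tau\log_2(2/\delta)\Big).$$

*(ii) If $k$ lines are congested, at most $k+1$ bids are dropped.*

The proof combines Kirchhoff's theorem with three tools from differential privacy: dyadic decompositions [6], correlated Gaussian noise [21], and smoothing by sparse jumps. A closely related use of sparse perturbations together with a curvature bound appears in [26].

*Proof.* We first construct a positive definite matrix $Q$ such that

$$h_v^\top Q^{-1}h_v\le1\ \text{ for all }v,\qquad Q_{ee}\le2(L+1)^2\ \text{ for all rows }e. \tag{5.1}$$

Kirchhoff's theorem [3, Ch. II] states that $H=\sum_T\omega_TH_T$. The sum runs over spanning trees, $\omega_T$ is a probability proportional to the product of the susceptances in $T$, and $H_T$ is the matrix obtained by routing flows along $T$. In particular, $|H_{ev}|\le1$.

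Number the buses in depth-first order of $T$, starting at the reference bus. Each row of $H_T$ is then zero or, up to sign, the indicator of an interval. An interval in $\{1,\dots,2^L\}$ is a disjoint union of at most $2L$ dyadic intervals, and each point lies in $L+1$ dyadic intervals. Hence $H_T=B_TC_T$, where the rows of $B_T$ have squared norm at most $2L$ and the columns of $C_T$ have squared norm $L+1$.

Form $B$ by placing the matrices $\sqrt{\omega_T}B_T$ side by side and appending an identity block. Form $C$ by stacking the matrices $\sqrt{\omega_T}C_T$ and appending a zero block. Then $H=BC$ and $B$ has full row rank. The rows of $B$ have squared norm at most $2L+1$, and the columns of $C$ have squared norm $L+1$. Since $B^\top(BB^\top)^{-1}B$ is an orthogonal projection, $Q:=(L+1)BB^\top$ satisfies (5.1).

By scaling, assume $\gamma=1$. Define

$$\xi=\zeta+\tau(u_1+\dots+u_K),$$

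where $\zeta$ is centered Gaussian with covariance $\tau Q$, each $u_j$ is uniform among the $2n$ signed columns $\pm h_v$, and $\Pr(K=j)=2^{-j-1}$ for $j\ge0$. All these variables are independent.

The density $f$ of $\xi$ is smooth and positive. If $f_0$ is the density of $\zeta$, conditioning on whether $K=0$ gives

$$f(x)=\tfrac12f_0(x)+\frac1{4n}\sum_uf(x-\tau u),$$

with the sum over signed columns. Thus $f(x+\tau u)\le4n\,f(x)$ for each signed column $u$.

The function $\ln f(x)+x^\top Q^{-1}x/(2\tau)$ is convex, being the logarithm of a mixture of exponentials of affine functions. With (5.1), this gives

$$\frac\tau2=\ln(4n)\ \ge\ \ln f(x+\tau u)-\ln f(x)\ \ge\ \tau\,u^\top\nabla\ln f(x)-\frac\tau2.$$

Using both signs of $u$, we get $|h_v^\top\nabla\ln f|\le1$ everywhere. Integration along $\pm h_v$ yields Assumption 3.1.

By the Gaussian tail bound and (5.1), $\|\zeta\|_\infty\le2(L+1)\sqrt{\tau\ln(4m/\delta)}$ except with probability $\delta/2$. Also $K\le\log_2(2/\delta)$ except with probability $\delta/2$. As $\|u_j\|_\infty\le1$, item (i) follows.

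For (ii), suppose more than $k+1$ bids are dropped. Some nonzero direction supported on them leaves $z_0$ and all congested coordinates unchanged. Small moves in either sense keep the other coordinates within their allowed ranges, and so leave $W$ unchanged. This contradicts extremality, as in Proposition 3.5. ∎

To operate the network, the ISO replaces the dropped quantities at their buses and injects $-\xi_0$ at the reference bus. With probability at least $1-\delta$, this uses a reserve of at most $(k+1)\gamma+\Delta$, and each physical flow is within $\Delta$ of its value $-z_e$ in the perturbed problem. For $m\le n^2$ and $\delta=1/n$, we have $\Delta=O(\gamma\log^2n)$, whatever the topology and the susceptances.

**5.2. Leaders with several plants.** A firm with several blocks may use one to raise the price paid to the others. Its gain is small if the noise scale $\gamma$ is chosen large relative to its total capacity.

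**Proposition 5.2 (Portfolios and coalitions).** *Let Assumption 3.1 hold, let $F$ be a set of leaders, and put $\varepsilon=\sum_{j\in F}G_j/\gamma$. For any bids outside $F$, the joint expected profit of $F$ from truthful bids is at least $e^{-\varepsilon}$ times its joint expected profit from any bids in $\prod_{j\in F}S_j$.*

*Proof.* Let $\psi(\mu)=\sum_{j\in F}G_j[a_j^\top\mu-\varphi_j]^+$, $\mu^0=\nabla V_{-F}$ and $y=b+\xi$. A dropped bid has $\pi_j=p_j\ge\varphi_j$. Hence, for any bids, the profit of $F$ is almost surely at most

$$\sum_{j\in F}(a_j^\top\mu-\varphi_j)\bar l_j\ \le\ \sum_{j\in F}(a_j^\top\mu^0(y)-\varphi_j)\bar l_j\ \le\ \psi(\mu^0(y)).$$

The first inequality follows from (2.4) and monotonicity of $\partial V_{-F}$.

Now let $F$ bid truthfully, and let $V$ be the resulting value function. The profit of $F$ is almost surely $\psi(\nabla V(y))$. For $J\subset F$, put $c_J=\sum_{j\in J}G_ja_j$. Let $Z_J$ be the set of points $z$ where $\mu^0(z)$ exists and $\{j\in F:a_j^\top\mu^0(z)>\varphi_j\}=J$.

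By (2.3), $\mu^0(z)\in\partial V(z+c_J)$ for $z\in Z_J$. Wherever $V$ is differentiable, its gradient determines $J$, so the sets $Z_J+c_J$ are disjoint up to null sets. Therefore

$$\mathbb E\,\psi(\nabla V(y))\ \ge\ \sum_J\int_{Z_J}\psi(\mu^0(z))\,f(z+c_J-b)\,dz\ \ge\ e^{-\varepsilon}\,\mathbb E\,\psi(\mu^0(y)),$$

where the last step applies Assumption 3.1 once for each $j\in J$. ∎

## Concluding Remarks.

For risk-neutral leaders with one block each, the reserve introduced in [16] can remove every incentive to mark up or withhold, provided that it is deployed at random. The equilibrium outcome is then computed by solving one dispatch problem. At a single node, each additional $\gamma$ of reserve divides the optimal worst-case probability of overpricing by $e$.

The reserve is measured in units of the largest bidder, and Section 4 shows that it cannot be sent to zero. The scheme therefore suits markets whose bidders are small relative to demand and to line capacities. We do not know whether exact truthfulness with uniform prices and a small reserve is possible for bids with a fixed number of blocks greater than one.
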